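\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Rat}[1]{\mathbb{C}_{#1}(z)}
\newcommand{\wt}{\widetilde}
\newcommand{\db}{\overline{\partial}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{On the coefficients of rational functions\\ with nearby values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two rational functions can be compared through their values, in the chordal metric, or through their normalized coefficient vectors. The known inequalities between these distances involve a Sylvester condition number or a coprimeness parameter, and deteriorate in the presence of a Froissart doublet. We show that no such quantity is needed to pass from values to coefficients, provided that values are compared on the whole Riemann sphere. For functions of degree at most $N$ in lowest terms, the coefficient distance is at most $3\sqrt{N+1}$ times the uniform chordal distance. For type $(m,n)$, with $k=\min(m,n)\geq 1$ and $N=\max(m,n)$, the best constant has the exact order $\min\{k,\sqrt{k\log(eN/k)}\}$. We also prove that, for type $(n,n)$ with $n\geq1$, a chordal perturbation of size at most $1/(2n)$ changes the normalized coprimeness parameter by a bounded factor. This fails for the Sylvester condition number.
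\end{abstract}

\section{Introduction}

Write $\C_n[z]$ for the complex polynomials of degree at most $n$, and $\Rat{m,n}$ for the rational functions of type $(m,n)$, that is, the quotients
$$
   r=\frac pq,\qquad p\in\C_m[z],\quad q\in\C_n[z],\quad q\neq0 .
$$
In this paper such quotients are always in lowest terms. We call $r$ nondegenerate if $\deg p=m$ or $\deg q=n$. We denote the closed unit disk by $\D$, the unit circle by $\T$ and the Riemann sphere by $\Ch$, and we set
$$
   k=\min(m,n),\qquad N=\max(m,n).
$$

A rational function is often stored through its coefficients but used through its values. Accordingly, Beckermann and Matos \cite{BM} considered two distances on $\Rat{m,n}$: the euclidean distance $d$ of normalized coefficient vectors, and the uniform chordal distance $\chi_K$ of the values on a set $K$ (see Definition~\ref{def_dist}). For nondegenerate $r=p/q$ and $\wt r\neq r$ they proved in \cite[Theorem~4.1]{BM} that
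\begin{equation}\label{eq_BM}
   \frac{(m+n+1)^{-3/2}}{\sqrt2\,\cond(S^{(1)}(p,q))}
   \leq\frac{\chi_\D(r,\wt r)}{d(r,\wt r)}
   \leq\sqrt{2(m+n+1)}\,\cond(S^{(1)}(p,q)).
\end{equation}
Here $S^{(1)}(p,q)$ is the Sylvester type matrix of the map $(u,v)\mapsto pu+qv$ on $\C_n[z]\times\C_m[z]$, and $\cond$ is the euclidean condition number. Beckermann, Labahn and Matos \cite{BLM} compared this condition number with two other indicators of Froissart doublets (pairs formed by a zero and a nearby pole), namely the coprimeness parameter of \cite{BL,Cor} and the spherical derivative. In \cite[\S2.3]{BLM} they showed that the reciprocal of the coprimeness parameter can replace the condition number on the right of \eqref{eq_BM}, and argued that it cannot do so on the left.

Some indicator is certainly needed on the right, since a tiny change of the coefficients can displace a doublet and so change some values completely. But this sensitivity is no obstacle to going from values to coefficients. We are thus led to the following question: \emph{if two rational functions are close on the whole sphere, must their coefficients be close, however ill-conditioned the functions are? If so, with which constant?}

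The purpose of this paper is to answer both parts. We prove that
\begin{itemize}
\item $d\leq3\sqrt{N+1}\,\chi_\C$ on all of $\Rat{m,n}$ (Theorem~\ref{thm_main});
\item the best constant in this inequality has the order $\min\{k,\sqrt{k\log(eN/k)}\}$ if $k\geq1$, and the order $1$ if $k=0$ (Theorem~\ref{thm_sharp});
\item for $m=n$, the coprimeness parameter of a normalized pair is stable, in a relative sense, under small perturbations in $\chi_\C$ (Theorem~\ref{thm_pointwise});
\item for $m=n$ and $K\supset\T$, one can bound $d$ by $\chi_K$ using only the coprimeness of the two pairs \emph{outside} $K$ (Theorem~\ref{thm_subset}).
\end{itemize}

To our knowledge, no bound for $d/\chi_\C$ depending only on the degrees has been given before. The usual approach is to solve the B\'ezout equation $\wt pq-p\wt q=h$ for $(\wt p,\wt q)$, and the estimates available for such equations \cite{BL,BM,FHRT} blow up when a zero and a pole merge. They do not use that $h$ is small wherever $p$ and $q$ both are. Qualitative results linking chordal convergence on a half-plane with convergence of coprime factors are known in control theory, see \cite{DS}.

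The closest analytic results concern the separation of singularities. To first order, the hypothesis bounds the sum $\dot p/p-\dot q/q$ on the lemniscate $|r|=1$, where the dot marks the perturbation, and we need to control each term. Estimates for such splittings in simply connected domains are due to Gonchar and Grigoryan \cite{GG}, and Danchenko \cite{Dan} gave a bound on continua which is linear in the degree. Our two linear estimates, Theorem~\ref{thm_pointwise} and Lemma~\ref{lem_b}(c), are relatives of these results in which the lemniscate may be disconnected. The square root in our main theorems comes from an additional averaging argument, Lemma~\ref{lem_average}.

We borrow several other ideas. The $\db$-identity of Lemma~\ref{lem_log} is the one behind the proofs of the corona theorem by H\"ormander and Wolff \cite[Chapter~VIII]{Gar}, and the winding number used there also occurs in the metric of Vinnicombe \cite{Vin}. Our lower bound places poles on a lattice, as in the constructions of Hayman \cite{Hay} and of Barrett and Eremenko \cite{BE} for the spherical derivative.

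The results are stated and illustrated in the three subsections of \S2, and proved in \S3. Some open questions are collected in \S4.

\section{Main results}

This section contains the statements of our theorems, together with examples. The theorems are proved in the next section.

\subsection{From values to coefficients}

With $r=p/q$ we associate the vector polynomial $F=(p,q)$, and with $\wt r=\wt p/\wt q$ the vector polynomial $\wt F=(\wt p,\wt q)$. We write $|F(z)|^2=|p(z)|^2+|q(z)|^2$, and $\|F\|$ for the euclidean norm of the vector of all monomial coefficients of $p$ and $q$. Thus $\|F\|^2=\int_\T|F|^2\,d\omega$, where $\omega$ is normalized arc length.

\begin{definition}\label{def_dist}
For $r,\wt r\in\Rat{m,n}$ and $K\subset\C$ let, as in \cite{BLM,BM},
$$
   d(r,\wt r)=\min_{|c|=1}\Bigl\|\frac{F}{\|F\|}-c\,\frac{\wt F}{\|\wt F\|}\Bigr\|,
   \qquad
   \chi_K(r,\wt r)=\sup_{z\in K}\chi(r(z),\wt r(z)),
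$$
where $\chi(x,y)=|x-y|/\sqrt{(1+|x|^2)(1+|y|^2)}$, extended by continuity to $\Ch$.
\end{definition}

We always have $d\leq\sqrt2$ and $\chi_K\leq1$, and $\chi_\C$ is the maximal chordal distance of the values on $\Ch$.

\begin{theorem}\label{thm_main}
For all $r,\wt r\in\Rat{m,n}$, written in lowest terms,
$$
   d(r,\wt r)\leq3\sqrt{N+1}\;\chi_\C(r,\wt r).
$$
\end{theorem}

The functions may be degenerate, and may have arbitrarily close doublets or arbitrarily small residues. The next theorem shows that the square root is the right order when $m$ and $n$ are comparable, and gives the right order for every other type.

\begin{theorem}\label{thm_sharp}
Let $\Lambda_{m,n}$ be the supremum of $d(r,\wt r)/\chi_\C(r,\wt r)$ over all distinct $r,\wt r\in\Rat{m,n}$, and put
$$
   \lambda_{m,n}=\min\Bigl\{k,\sqrt{k\log(eN/k)}\Bigr\}\ \mbox{ if }k\geq1,
   \qquad \lambda_{m,n}=1\ \mbox{ if }k=0 .
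$$
There are absolute constants $c,C>0$ such that, for all $m,n\geq0$,
$$
   c\,\lambda_{m,n}\leq\Lambda_{m,n}\leq C\,\lambda_{m,n}.
$$
The lower bound remains true if $r$ and $\wt r$ are required to be nondegenerate and to have real coefficients.
\end{theorem}

In particular, $\Lambda_{n,n}$ grows like $\sqrt n$. If the number $n\geq1$ of poles is fixed and $m$ increases, then the order of $\Lambda_{m,n}$ rises slowly from $\sqrt n$ to $n$. It reaches $n$ when $m$ is exponentially large in $n$, and grows no further.

\subsection{The three indicators under chordal perturbations}

For $m=n$, the coprimeness parameter of \cite{BLM} on a nonempty set $K\subset\C$ is
$$
   \epsilon_K(F)=\inf_{z\in K}\frac{|F(z)|}{\bigl(\sum_{j=0}^n|z|^{2j}\bigr)^{1/2}} .
$$
For $K=\C$ this is the distance from $F$ to the pairs with a common root \cite{Cor}. Since $\chi(r(z),\wt r(z))\leq|F(z)-c\wt F(z)|/|F(z)|$ for every $c\in\C$, we obtain for $m=n$ and $\|F\|=1$ the following counterpart of \eqref{eq_BM} on the sphere:
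$$
   \epsilon_\C(F)\,\chi_\C(r,\wt r)\leq d(r,\wt r)\leq3\sqrt{n+1}\,\chi_\C(r,\wt r).
$$
The first inequality is the euclidean form of the estimate in \cite[\S2.3]{BLM}.

According to \cite[\S2.1]{BLM}, $\epsilon_K(F)$ keeps its order of magnitude when the coefficients move by at most $\epsilon_K(F)/2$. For perturbations of the values, the admissible size does not depend on $\epsilon_K(F)$.

\begin{theorem}\label{thm_pointwise}
Let $r,\wt r\in\Rat{m,n}$ with $\delta=\chi_\C(r,\wt r)<1$ and $\|F\|=\|\wt F\|$. Put $\tau=\delta/\sqrt{1-\delta^2}$ and $\Gamma=\sqrt{1+\tau^2}\,e^{\pi N\tau}$. Then
$$
   \Gamma^{-1}|F(z)|\leq|\wt F(z)|\leq\Gamma\,|F(z)|\qquad\mbox{for all }z\in\C .
$$
In particular, if $m=n$, then $\Gamma^{-1}\epsilon_K(F)\leq\epsilon_K(\wt F)\leq\Gamma\,\epsilon_K(F)$ for every nonempty $K\subset\C$.
\end{theorem}

For $N\geq1$ and $\delta\leq1/(2N)$, the factor $\Gamma$ is bounded by an absolute constant. Here, unlike in Theorem~\ref{thm_main}, the linear dependence on the degree cannot be avoided.

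\begin{example}
Let $m=n\geq1$, $0<t<1$, $0<\eta<1$ and $\kappa=(1-\eta)/(1+\eta)$. Consider the products, of the kind used by Newman \cite{New},
$$
   r(z)=\prod_{j=1}^n\frac{z-t^j}{z+t^j},\qquad
   \wt r(z)=\prod_{j=1}^n\frac{z-\kappa t^j}{z+\kappa t^j},
$$
with monic numerators and denominators. Expanding in powers of $\re z$ gives
$$
   |F(z)|^2\geq2\prod_{j=1}^n(|z|^2+t^{2j})\geq|F(0)|^2(1+|z|^2)^n .
$$
Hence $\epsilon_\C(F)=|F(0)|$, and likewise $\epsilon_\C(\wt F)=|\wt F(0)|=\kappa^n\epsilon_\C(F)$.

Now let $t\to0$. Both $\|F\|$ and $\|\wt F\|$ tend to $\sqrt2$. Uniformly in $z$, all factors but one are $\pm1+o(1)$, with the same signs for $r$ and $\wt r$. As $y\mapsto(y-1)/(y+1)$ is a chordal isometry, $\chi_\C(r,\wt r)$ tends to $\sup_y\chi(y,\kappa y)=\eta$. Since $\kappa^{-n}\geq e^{2n\eta}$ and $\eta$ may be arbitrarily small, the number $\pi$ in Theorem~\ref{thm_pointwise} cannot be replaced by a number less than $2$. \qed
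\end{example}

\begin{remark}
The other two indicators of \cite{BLM} are easy to discuss.

(a) The spherical derivative $\nu(r)=\sup_z(1+|z|^2)|r'(z)|/(1+|r(z)|^2)$ is stable: if $r$ is not constant and $\chi_\C(r,\wt r)\leq1/4$, then $\nu(\wt r)\leq4\nu(r)$. Indeed, after rotating both spheres we may assume that $\wt r(0)=0$ and $\nu(\wt r)=|\wt r\,'(0)|$. For $|z|<1/(2\nu(r))$, the triangle inequality for the spherical metric gives $\arctan|\wt r(z)|\leq\frac12+2\arcsin\frac14<\arctan2$, and Cauchy's estimate applies.

(b) The Sylvester condition number is not stable. Take $m=n=2$, $F=(z^2,t^2)$ and $\wt F=(z^2,t^2+\eta tz)$ with $t,\eta>0$, so that $\chi_\C(r,\wt r)\leq\eta$. The rows of $S^{(1)}(p,q)$ are orthogonal, and its condition number is $t^{-2}\sqrt{1+t^4}$. Every solution of $\wt pu+\wt qv=1$ has $v'(0)=-\eta t^{-3}$, so $\cond(S^{(1)}(\wt p,\wt q))\geq\eta t^{-3}$. For each fixed $\eta$, the quotient of the two condition numbers is unbounded as $t\to0$. \qed
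\end{remark}

\subsection{Values on a part of the sphere}

We return to the setting of \eqref{eq_BM}, where values are compared only on the disk. Some indicator is then needed, but it only has to monitor the region in which the values are not compared.

\begin{theorem}\label{thm_subset}
Let $\T\subset K\subsetneq\C$, and let $r,\wt r\in\Rat{n,n}$ with $\|F\|=\|\wt F\|=1$. Then
$$
   \epsilon_{\C\setminus K}(F)\,\epsilon_{\C\setminus K}(\wt F)\;d(r,\wt r)\leq3\sqrt{n+1}\;\chi_K(r,\wt r).
$$
\end{theorem}

The next example shows that both factors on the left are needed.

\begin{example}
Let $n\geq2$, $0<t<1$, $y=tz$, and, before normalization,
$$
   F=\bigl(1,\;y^{n-1}(y-1)\bigr),\qquad Y=\bigl(1+y+\dots+y^n,\;-y^{n-1}\bigr),\qquad\wt F=F+sY .
$$
Then $\wt pq-p\wt q=sy^{2n}$, so $\chi_\D(r,\wt r)\leq(1+o(1))|s|t^{2n}$ as $s\to0$. Moreover $1\leq\|F\|\leq2$, and $\|Y-cF\|\geq t$ for all $c\in\C$. For small $s\neq0$ we therefore have
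$$
   d(r,\wt r)\geq\tfrac13\,t^{1-2n}\,\chi_\D(r,\wt r).
$$
There is a $c_n>0$, independent of $t$, with $|F(z)|^2\geq c_n^2\sum_{j=0}^n|y|^{2j}$. Hence $\epsilon_\C(F)\geq c_nt^n$, and $\epsilon_\C(\wt F)\geq c_nt^n/2$ for small $s$.

Let $t\to0$. We see that, for $K=\D$, the product of the two coprimeness parameters in Theorem~\ref{thm_subset} cannot be replaced by a power of it with exponent less than $1-\frac1{2n}$, whatever constant depending on $n$ is allowed. Likewise, no inequality $\chi_\D\geq c(n)\,\epsilon_\C(F)\,d$ with $c(n)>0$ holds for all normalized pairs. This agrees with the negative conclusion of \cite[\S2.3]{BLM}. \qed
\end{example}

\section{Proofs of Theorems}

The letter $C$ denotes positive absolute constants which may change from line to line, $dA$ is area measure, $\db=\partial/\partial\overline z$, and $\Log$ is the principal logarithm. We write $\M_tv(z)$ for the mean of a function $v$ on the circle $|\zeta-z|=t$, with $\M_0v=v$, and $[v]=\M_1v(0)$ for its mean on $\T$. If $v$ is smooth on $\Ch$, then $\db v=O(|\zeta|^{-2})$ at infinity, and the Cauchy--Pompeiu formula gives
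\begin{equation}\label{eq_CP}
   \M_tv(z)-v(\infty)=-\frac1\pi\int_{|\zeta-z|>t}\frac{\db v(\zeta)}{\zeta-z}\,dA(\zeta),\qquad t\geq0 .
\end{equation}

In the four lemmas below, $r,\wt r\in\Rat{m,n}$ satisfy $\delta=\chi_\C(r,\wt r)<1$, and $\tau=\delta/\sqrt{1-\delta^2}$. We define $\theta(z)\in[0,\pi/2)$ by $\sin\theta(z)=\chi(r(z),\wt r(z))$, so that $\tan\theta\leq\tau$. We also put
$$
   h=\wt pq-p\wt q,\qquad
   \alpha=\frac{\wt p\,\overline p+\wt q\,\overline q}{|F|^2},\qquad
   \rho=\frac{|r'|}{1+|r|^2}=\frac{|p'q-pq'|}{|F|^2}.
$$
By the definition of $\chi$ and Lagrange's identity,
\begin{equation}\label{eq_angle}
   |h|=|F||\wt F|\sin\theta,\qquad|\alpha|\,|F|=|\wt F|\cos\theta .
\end{equation}
The vector $\alpha(z)F(z)$ is the orthogonal projection of $\wt F(z)$ onto the line through $F(z)$. So $\wt F$ is pointwise close to $\alpha F$, and our task is to show that $\alpha$ is nearly constant.

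\begin{lemma}\label{lem_log}
The functions $r$ and $\wt r$ have the same degree, and $\alpha=e^a$ for a function $a$ which is smooth on $\Ch$ and satisfies $|\db a|\leq\tau\rho$.
\end{lemma}

\begin{proof}
By \eqref{eq_angle}, $\alpha$ has no zeros in $\C$, so it has winding number $0$ on every circle. Near infinity, $\alpha$ is $z^{\deg\wt r-\deg r}$ times a smooth nonvanishing function of $1/z$. Hence the degrees agree, and $\alpha$ is smooth and without zeros on $\Ch$. As $\Ch$ is simply connected, $\alpha$ has a smooth logarithm $a$. Differentiation gives
$$
   \db\alpha=\frac{h\;\overline{(p'q-pq')}}{|F|^4},
$$
and thus $|\db a|=\rho\tan\theta$ by \eqref{eq_angle}.
\end{proof}

Let $\mu$ be the probability measure $|F|^2d\omega/\|F\|^2$ on $\T$. Exchanging $r$ and $\wt r$ produces $\wt\mu$, $\wt\alpha$ and $\wt a$. Since $\alpha\wt\alpha=\cos^2\theta$, we may take $\wt a=2\log\cos\theta-a$.

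\begin{lemma}\label{lem_reduce}
If $\|a-[a]\|_{L^2(\mu)}\leq\beta$ and $\|\wt a-[\wt a]\|_{L^2(\wt\mu)}\leq\beta$, then
$$
   d(r,\wt r)^2\leq(\beta+\tau^2/2)^2+\tau^2 .
$$
\end{lemma}

\begin{proof}
Denote the right-hand side by $\eta^2$. We may assume $\eta^2\leq2$. Put
$$
   u=x+iy=a-\log\cos\theta=-(\wt a-\log\cos\theta),
$$
so that $x=\log(|\wt F|/|F|)$. Multiplying $\wt F$ by a nonzero constant changes neither the hypothesis nor the conclusion, so we may assume $[u]=0$. Since
$$
   0\leq1-\cos\theta\leq-\log\cos\theta\leq\tau^2/2,
$$
the norm of $u$ is at most $\beta+\tau^2/2$ both in $L^2(\mu)$ and in $L^2(\wt\mu)$. Using also $1-\cos y\leq y^2/2$ and $1-1/\cosh x\leq x^2/2$, we find
$$
   2\re(\wt p\,\overline p+\wt q\,\overline q)
   =(|F|^2+|\wt F|^2)\,\frac{\cos\theta\cos y}{\cosh x}
   \geq(|F|^2+|\wt F|^2)\Bigl(1-\frac{\tau^2+|u|^2}2\Bigr).
$$
We integrate over $\T$. The scalar product of the two coefficient vectors then satisfies
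$$
   2\re\langle\wt F,F\rangle\geq(1-\eta^2/2)(\|F\|^2+\|\wt F\|^2)\geq(2-\eta^2)\|F\|\,\|\wt F\| .
$$
The claim follows from $d^2=2-2|\langle\wt F,F\rangle|/(\|F\|\,\|\wt F\|)$.
\end{proof}

The measure $\rho^2dA$ may be concentrated in very small disks around doublets. The next lemma says that $\mu$ gives little weight to the points near such concentrations.

\begin{lemma}\label{lem_average}
For $0<t\leq\infty$ let
$$
   X_t(z)=\frac1\pi\int_{|\zeta-z|<t}\frac{\rho(\zeta)^2}{|\zeta-z|^{1/2}}\,dA(\zeta).
$$
Then $\int X_\infty\,d\mu\leq\pi N/2$, and $\int X_t\,d\mu\leq2eN\sqrt t$ for finite $t$.
\end{lemma}

\begin{proof}
We have $\Delta\log|F|=2\rho^2$. Jensen's formula and the concavity of the logarithm give, for $y>0$,
\begin{align*}
   \frac1\pi\int\log^+\!\Bigl(\frac y{|\zeta-z|}\Bigr)\rho(\zeta)^2\,dA(\zeta)
   &=(\M_y\log|F|)(z)-\log|F(z)|\\
   &\leq\frac12\log\frac{(\M_y|F|^2)(z)}{|F(z)|^2}.
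\end{align*}
Writing $F=\sum_{j=0}^NF_jz^j$, Parseval's identity shows that
$$
   \int_\T\M_y|F|^2\,d\omega=\sum_{j=0}^N|F_j|^2\int_\T|1+y\xi|^{2j}\,d\omega(\xi)\leq(1+y)^{2N}\|F\|^2 .
$$
We integrate the first inequality with respect to $\mu$ and use concavity again. The denominator $|F(z)|^2$ cancels against the density of $\mu$, and we obtain
\begin{equation}\label{eq_char}
   \frac1\pi\iint\log^+\!\Bigl(\frac y{|\zeta-z|}\Bigr)\rho(\zeta)^2\,dA(\zeta)\,d\mu(z)\leq N\log(1+y).
\end{equation}
Multiply \eqref{eq_char} by $y^{-3/2}$ and integrate over $y>0$. The first claim follows from
$$
   \int_0^\infty\log^+(y/s)\,y^{-3/2}dy=4s^{-1/2},\qquad\int_0^\infty\log(1+y)\,y^{-3/2}dy=2\pi .
$$
For the second claim, integrate only over $0<y<e^2t$. For $s<t$, the first integral is then at least $4(1-2/e)s^{-1/2}\geq s^{-1/2}$, and the second is at most $2e\sqrt t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
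Since $d\leq\sqrt2$, we may assume $9(N+1)\delta^2<2$. Then
\begin{equation}\label{eq_tau}
   \tau^2\leq\frac{9N+9}{9N+7}\,\delta^2\leq\frac2{9N+7}.
\end{equation}
Let $z\in\T$. We apply \eqref{eq_CP} to $a(z)$ and to $[a]$, and subtract. Lemma~\ref{lem_log} and the Cauchy--Schwarz inequality give
$$
   |a(z)-[a]|\leq\frac\tau\pi\int\frac{\rho(\zeta)\,dA(\zeta)}{|\zeta-z|\max(1,|\zeta|)}\leq\tau\sqrt{(B_1+B_2)X_\infty(z)},
$$
where, after a rotation and the substitution $\zeta\mapsto1/\zeta$ outside $\D$,
$$
   B_1=\frac1\pi\int_\D\frac{dA}{|1-\zeta|^{3/2}},\qquad
   B_2=\frac1\pi\int_\D\frac{dA}{|\zeta|^{1/2}|1-\zeta|^{3/2}} .
$$
If $(1-\zeta)^{-3/4}=\sum c_j\zeta^j$, then $B_1=\sum c_j^2/(j+1)$ and $B_2=\sum c_j^2/(j+\frac34)\leq\frac43B_1$. Polar coordinates centered at $1$ and the Cauchy--Schwarz inequality give
$$
   B_1=\frac2\pi\int_{-\pi/2}^{\pi/2}\sqrt{2\cos\varphi}\,d\varphi\leq\frac4{\sqrt\pi}.
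$$
By Lemma~\ref{lem_average}, therefore,
$$
   \|a-[a]\|_{L^2(\mu)}^2\leq\frac{14\sqrt\pi}3\,N\tau^2\leq9N\tau^2 ,
$$
and by symmetry the same holds for $\wt a$ and $\wt\mu$. Lemma~\ref{lem_reduce} and \eqref{eq_tau} now yield
\[
   d^2\leq\tau^2\bigl(9N+3\tau\sqrt N+\tau^2/4+1\bigr)\leq(9N+3)\,\tau^2\leq9(N+1)\,\delta^2 .\qedhere
\]
\end{proof}

For Theorem~\ref{thm_sharp} we may assume $m=N$ and $n=k$, because exchanging numerators and denominators preserves both distances. (If $r$ or $\wt r$ is zero, then $\delta=1$ or both are constant, and $d\leq3\delta$ in either case.) The upper bound rests on replacing $a$ by a nearby function whose variation is controlled by the number of poles alone.

\begin{lemma}\label{lem_b}
Let $n=k$ and $0<\tau\leq1/10$. There is a smooth function $b$ on $\Ch$ such that
\begin{itemize}
\item[{\bf(a)}] $|a-b|\leq C\tau$ on $\Ch$;
\item[{\bf(b)}] $\int|\db b|^2\,dA\leq Ck\tau^2$;
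\item[{\bf(c)}] $|b(z_1)-b(z_2)|\leq Ck\tau$ for all $z_1,z_2\in\Ch$.
\end{itemize}
\end{lemma}

\begin{proof}
If $r$ is constant, then so are $\wt r$ and $a$, and we take $b=a$. Otherwise let $\Omega=\{z\in\Ch:|r(z)|>1\}$. We have $\wt p-\alpha p=h\overline q/|F|^2$ and $\wt q-\alpha q=-h\overline p/|F|^2$. By \eqref{eq_angle}, the functions $P=\wt p/(\alpha p)$ and $Q=\wt q/(\alpha q)$ thus satisfy
$$
   |P-1|\leq\tau/|r|,\qquad|Q-1|\leq\tau|r| .
$$
Hence $a_1=a+\Log P$ is a continuous logarithm of $\wt p/p$ on $\{|r|>1/2\}\subset\Ch$, and so is holomorphic there. Likewise $a_0=a+\Log Q$ is a holomorphic logarithm of $\wt q/q$ on $\{|r|<2\}$. Define the rational function $g$ by
$$
   1+\tau g=\frac PQ=\frac{\wt p}p\cdot\frac q{\wt q}.
$$
On $\partial\Omega$ we have $|g|\leq2/(1-\tau)<3$, and near $\partial\Omega$ we have $a_1-a_0=\Log(1+\tau g)$.

Fix a smooth function $\psi$ which equals $1$ on $[0,4]$ and $0$ on $[5,\infty)$. Let $\Psi(w)=\psi(|w|)\Log(1+\tau w)$ for $|w|\leq5$, and $\Psi=0$ elsewhere on $\Ch$. We set
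$$
   b=a_1-\Psi\circ g\ \mbox{ on }\Omega,\qquad b=a_0\ \mbox{ on }\Ch\setminus\Omega .
$$
The two expressions agree near $\partial\Omega$, so $b$ is smooth. Both $\Psi$ and $\db\Psi$ are bounded by $C\tau$. This gives (a), and also
\begin{equation}\label{eq_dbar_b}
   |\db b|\leq C\tau\,|g'|\,\mathbf 1_E,\qquad E=\{z\in\Omega:4\leq|g(z)|\leq5\}.
\end{equation}

Let $G=\{z\in\Omega:|g(z)|>3\}$. If $G$ is empty, then $b$ is constant and we are done. Otherwise $\overline G\subset\Omega$, and $g$ is a proper map from $G$ onto the disk $\{w\in\Ch:|w|>3\}$. Its degree is the number of poles of $g$ in $\Omega$. Since $\wt p/p$ has neither zeros nor poles in $\Omega$, this degree is at most that of $q/\wt q$, hence at most $k$. Thus $\int_E|g'|^2dA\leq9\pi k$, which proves (b).

The inequality \eqref{eq_dbar_b} and the mapping property of $g$ are preserved by a M\"obius change of the variable $z$. In (c) we may therefore assume $z_1=0$ and $z_2=\infty$. By \eqref{eq_CP}, it is enough to show that
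\begin{equation}\label{eq_koebe}
   \int_E\frac{|g'(\zeta)|}{|\zeta|}\,dA(\zeta)\leq Ck .
\end{equation}
A component of $G$ on which $g$ has degree $k_i$ is at most $k_i$-connected. By the Riemann--Hurwitz formula it contains at most $2k_i-2$ critical points, counted with multiplicity. Let $Z$ consist of the points of $G$ which are critical or equal to $0$ or $\infty$, and let $e_\xi$ be the local degree of $g$ at $\xi$. Then $\sum_{\xi\in Z}e_\xi\leq2(2k-2)+2\leq4k$.

For $\zeta\in E\setminus Z$, consider the branch of $g^{-1}$ which takes $g(\zeta)$ to $\zeta$. Let $s(\zeta)$ be the largest $s\leq1$ such that this branch extends to the disk $|w-g(\zeta)|<s$ with values in $G\setminus Z$. The branch is univalent and omits $0$ and $\infty$, so Koebe's one-quarter theorem gives
$$
   |\zeta|\geq\frac{s(\zeta)}{4|g'(\zeta)|}.
$$
If $s(\zeta)<1$, then the branch extends continuously to the closed disk and takes a value $\xi\in Z$ on its boundary. In this case $s(\zeta)=|g(\zeta)-g(\xi)|$, and $\zeta$ is the endpoint of a lift of the segment $[g(\xi),g(\zeta)]$ which starts at $\xi$ and does not meet $Z$ again. A given segment has at most $e_\xi$ such lifts. Consequently, for every $w$,
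$$
   \sum_{\zeta\in E\setminus Z,\ g(\zeta)=w}\frac1{s(\zeta)}
   \leq k+\sum_{\xi\in Z,\ |w-g(\xi)|<1}\frac{e_\xi}{|w-g(\xi)|}.
$$
Integrating over $4\leq|w|\leq5$, we obtain
$$
   \int_E\frac{|g'|}{|\zeta|}\,dA\leq4\int_E\frac{|g'|^2}{s}\,dA\leq4\,(9\pi k+2\pi\cdot4k),
$$
which is \eqref{eq_koebe}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_sharp}, upper bound]
If $\delta\geq1/11$, then $d\leq16\delta$. So we may assume $0<\tau\leq1/10$. Parts (a) and (c) of Lemma~\ref{lem_b} give
\begin{equation}\label{eq_linear}
   |a-[a]|\leq C(k+1)\tau .
\end{equation}
If $k\geq1$, let $t=k/N\leq1$. For $z\in\T$, part (a) also gives
$$
   |a(z)-[a]|\leq|a(z)-\M_ta(z)|+|\M_tb(z)-[b]|+C\tau .
$$
By \eqref{eq_CP}, Lemma~\ref{lem_log} and the Cauchy--Schwarz inequality, the square of the first term is at most $4\tau^2\sqrt t\,X_t(z)$. By Lemma~\ref{lem_average}, the integral of this bound with respect to $\mu$ is at most $8eNt\tau^2=8ek\tau^2$. By \eqref{eq_CP}, the second term equals
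$$
   \frac1\pi\Bigl|\int\db b(\zeta)\Bigl(\frac{\mathbf 1_{|\zeta-z|>t}}{\zeta-z}-\frac{\mathbf 1_{|\zeta|>1}}\zeta\Bigr)dA(\zeta)\Bigr| .
$$
The kernel in parentheses has modulus at most $2|\zeta|^{-2}$ for $|\zeta|>2$, so the square of its norm in $L^2(dA)$ is at most $C\log(e/t)$. With Lemma~\ref{lem_b}(b) we conclude that
$$
   \|a-[a]\|_{L^2(\mu)}\leq C\tau\sqrt{k\log(eN/k)} .
$$
Together with \eqref{eq_linear}, this shows $\|a-[a]\|_{L^2(\mu)}\leq C\lambda_{m,n}\tau$ for all $k\geq0$. The same holds for $\wt a$ and $\wt\mu$, and Lemma~\ref{lem_reduce} gives $d\leq C\lambda_{m,n}\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_sharp}, lower bound]
We show that there is an absolute constant $C_0\geq1$ such that, for all integers $J,L\geq1$ and $\ell=3J^2L$,
\begin{equation}\label{eq_claim}
   \ell\leq n\ \mbox{ and }\ C_0\,\ell e^{2L}\leq m\qquad\Longrightarrow\qquad\Lambda_{m,n}\geq JL/C .
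\end{equation}
This implies the lower bound. Indeed, let $k'=k/(3e^2C_0)$. If $k'\geq1$, then
$$
   L=\bigl\lfloor\min\{k',\,1+\tfrac12\log(N/k)\}\bigr\rfloor,\qquad J=\bigl\lfloor\sqrt{k'/L}\bigr\rfloor
$$
satisfy the conditions of \eqref{eq_claim}, and $JL\geq\frac12\sqrt{k'L}\geq\lambda_{m,n}/C$. If $k'<1$, then $\lambda_{m,n}\leq C$, and it suffices to note that $d(z^m,-z^m)=\sqrt2$.

To prove \eqref{eq_claim} we place $J^2$ triple poles at each of $L$ scales near $z=1$ and move them all away from $1$. We then choose the numerator so that this motion is visible in the coefficients.

\medskip\noindent\emph{The poles.} Let $W$ be the set of the $J^2L$ points
$$
   w=\exp\Bigl(-\frac{j+il}J\Bigr),\qquad j=J,\dots,J(L+1)-1,\qquad l=-\tfrac{J-1}2,\dots,\tfrac{J-1}2 ,
$$
where $j$ and $l$ increase in steps of $1$. Put $t=e^{-L-1}/10$. For $w\in W$ we have $10t\leq|w|\leq1/e$ and $|\arg w|<1/2$. Hence $|1-w|^2\leq1-|w|$, and
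\begin{equation}\label{eq_poles}
   |1-w|\leq1-|w|/2\leq1-5t .
\end{equation}
For real $s$ define
$$
   \phi(x)=\frac x{J^3(x-1)^3},\qquad
   R_s(z)=\sum_{w\in W}\phi\Bigl(\frac{1-z}{e^sw}\Bigr),\qquad
   q_s(z)=\prod_{w\in W}(z-1+e^sw)^3 .
$$
We omit the index when $s=0$, and a dot denotes the derivative in $s$ at $s=0$. With $x_w=(1-z)/w$ we have
$$
   R=\sum_w\phi(x_w),\qquad\dot R=-\sum_wx_w\phi'(x_w),\qquad H:=\frac{\dot q}q=\sum_w\frac3{1-x_w}.
$$
We claim that
\begin{equation}\label{eq_R}
   |\dot R|\leq CJ(1+|R|^2)\ \mbox{ off the poles},\qquad
   |R|+|\dot R|/J\leq C\ \mbox{ for }|z|\geq1-2t .
\end{equation}
We may assume $z\neq1$. From $x\phi'(x)=-x(2x+1)J^{-3}(x-1)^{-4}$ and the definition of $\phi$ we get
$$
   |\phi(x)|\leq C\,(J|\Log x|)^{-3},\qquad|x\phi'(x)|\leq CJ\,(J|\Log x|)^{-4}.
$$
The points $x_w$ are $1/J$-separated in the flat metric $|\Log(x/x')|$ of the cylinder $\C\setminus\{0\}$. For $j\geq1$, at most $Cj^2$ of them satisfy $J|\Log x_w|\leq j$. All except a nearest one to $1$, say $x_*$, satisfy $J|\Log x_w|\geq1/2$. Summing over dyadic ranges of $J|\Log x_w|$ gives
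$$
   |R-\phi(x_*)|\leq C,\qquad|\dot R+x_*\phi'(x_*)|\leq CJ .
$$
If $|x_*-1|\geq1/4$, then $\phi(x_*)$ and $x_*\phi'(x_*)$ are bounded by $C$. By \eqref{eq_poles}, this is the case whenever $|z|\geq1-2t$. If $|x_*-1|<1/4$, then $|x_*\phi'(x_*)|\leq CJ|\phi(x_*)|^{4/3}$. This proves \eqref{eq_R}.

\medskip\noindent\emph{The numerator.} Let $D=\lceil1/t\rceil$ and $I_\pm=\{z\in\T:|z\mp1|\leq t\}$. For $C_0$ large we have $m>\max(\ell,2D)$, and we put
$$
   U(z)=D^{-1/2}\sum_{j=0}^{D-1}z^{m-2j}.
$$
Then $\int_\T|U|^2d\omega=1$, and $|U(\pm e^{i\varphi})|\geq\frac2\pi\sqrt D$ for $|\varphi|\leq1/D$. Hence
\begin{equation}\label{eq_U}
   \int_{I_\pm}|U|^2\,d\omega\geq\frac4{\pi^3}>\frac19 .
\end{equation}
Let $M=C_12^\ell$, where the absolute constant $C_1\geq1$ will be fixed below in terms of the constant in \eqref{eq_R} only. Let $T$ be the polynomial part of $MU/q$, and consider
$$
   V(z)=\frac1{2\pi i}\int_{|\zeta|=1-t}\frac{MU(\zeta)}{q(\zeta)(\zeta-z)}\,d\zeta .
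$$
All zeros of $q$ lie inside the contour. So $V=T$ inside it, and $V=T-MU/q$ outside it. For $|z|\leq1-2t$ and for $z\in\T$, \eqref{eq_poles} gives
$$
   |V(z)|\leq M\sqrt D\,(1-t)^{m-2D}\,t^{-\ell-1}\leq C_1\exp(C\ell L-tm).
$$
Since $tm\geq C_0\ell e^L/(10e)$, we can choose $C_0$, depending on $C_1$, so that $|V|\leq1$ on both sets.

Now let $r_s=R_s+T$ and $F_s=(q_sr_s,q_s)$. The numerator has degree exactly $m$, and the denominator has degree $\ell\leq n$. They are coprime, because $r_s$ has a triple pole at every zero of $q_s$. Their coefficients are real, because $W$ is symmetric about the real axis. Thus $r_s\in\Rat{m,n}$ is real and nondegenerate.

\medskip\noindent\emph{The two distances.} The coefficients of $F_s$ are smooth in $s$, and $|F_s(z)|/(1+|z|)^m$ is bounded below for $z\in\C$ and small $s$. Therefore
\begin{equation}\label{eq_limits}
   \lim_{s\to0}\frac{\chi_\C(r,r_s)}{|s|}=\sup_z\frac{|\dot R|}{1+|R+T|^2},\qquad
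   \lim_{s\to0}\frac{d(r,r_s)}{|s|}=\min_{c\in\C}\frac{\|\dot F-cF\|}{\|F\|}.
\end{equation}
Since $|T|\leq1$ for $|z|\leq1-2t$, the first limit is at most $CJ$ by \eqref{eq_R}.

On $\T$ we have $|q|\leq2^\ell$ and
$$
   F=(MU,0)+q\cdot(R+V,1),\qquad\dot F=HF+(q\dot R,0).
$$
By \eqref{eq_R} we can fix $C_1$ so that $|F-(MU,0)|\leq M/6$ and $|q\dot R|\leq JM/40$ on $\T$. Then $5M/6\leq\|F\|\leq7M/6$, and \eqref{eq_U} gives $\mu(I_\pm)\geq1/49$.

On $I_+$ all $|x_w|\leq1/10$, so $\re H\geq8\ell/9$. On $I_-$ all $|x_w|\geq4$, so $|H|\leq\ell/3$. For every $c\in\C$ we thus have $|H-c|\geq\ell/4$ throughout one of the two arcs, and
$$
   \frac{\|\dot F-cF\|}{\|F\|}\geq\|H-c\|_{L^2(\mu)}-\frac{3J}{100}\geq\frac\ell{28}-\frac\ell{100}\geq\frac\ell{40}.
$$
By \eqref{eq_limits}, $\Lambda_{m,n}\geq\ell/(CJ)$, which proves \eqref{eq_claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_pointwise}]
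We use the spherical form of Spijker's lemma, due to Wegert and Trefethen \cite{WT}. It states that a rational function of degree at most $N$ maps every circle of $\Ch$ to a curve whose length on the sphere of radius $1$, counted with multiplicity, is at most $2\pi N$. In our notation, $\int\rho\,|d\zeta|\leq\pi N$ along every line. By \eqref{eq_CP} and Lemma~\ref{lem_log},
$$
   |a(0)-a(\infty)|\leq\frac\tau\pi\int\frac{\rho(\zeta)}{|\zeta|}\,dA(\zeta)
   =\frac\tau\pi\int_0^\pi\!\int_{-\infty}^\infty\rho(se^{i\varphi})\,ds\,d\varphi\leq\pi N\tau .
$$
A M\"obius change of $z$ preserves both the degree of $r$ and the inequality $|\db a|\leq\tau\rho$. Hence $|a(z_1)-a(z_2)|\leq\pi N\tau$ for any two points. By \eqref{eq_angle}, the oscillation of
$$
   \log(|\wt F|/|F|)=\re a-\log\cos\theta
$$
on $\C$ is at most $\pi N\tau+\frac12\log(1+\tau^2)=\log\Gamma$. This function vanishes at some point of $\T$, since $\|F\|=\|\wt F\|$. Both assertions follow.
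\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_subset}]
By the Fej\'er--Riesz theorem there are $\Phi,\wt\Phi\in\C_n[z]$ without zeros in $\D$ such that $|\Phi|=|F|$ and $|\wt\Phi|=|\wt F|$ on $\T$. Their coefficient vectors have norm $1$. The polynomial $h=\wt pq-p\wt q$ satisfies $|h|\leq\chi_K(r,\wt r)|\Phi\wt\Phi|$ on $\T$, and hence on $\D$ by the maximum principle. The Cauchy--Schwarz inequality then gives
$$
   |h(z)|\leq\chi_K(r,\wt r)\sum_{j=0}^n|z|^{2j}
$$
for $z\in\D$. Applying the same argument to $z^nF(1/z)$ and $z^n\wt F(1/z)$ extends this bound to all $z\in\C$. Since $\chi(r,\wt r)=|h|/(|F||\wt F|)$, we obtain
$$
   \epsilon_{\C\setminus K}(F)\,\epsilon_{\C\setminus K}(\wt F)\;\chi(r(z),\wt r(z))\leq\chi_K(r,\wt r)
$$
for $z\notin K$. The same holds for $z\in K$, because both coprimeness parameters are at most $1$. It remains to apply Theorem~\ref{thm_main}.
\end{proof}

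\section{Conclusions and topics for future research}

The values of a rational function on the Riemann sphere determine its normalized coefficients in lowest terms with a Lipschitz constant that depends only on the type, and we have found the order of this constant for every type. The condition number on the left of \eqref{eq_BM} is needed only because values are compared on a part of the sphere.

Several questions remain. We have not determined $\Lambda_{m,n}$ beyond its order, and we do not know whether $\Lambda_{n,n}/\sqrt n$ converges. The best constant in the exponent of Theorem~\ref{thm_pointwise} lies between $2$ and $\pi$, and one may ask whether $\Gamma$ can be replaced by $((1+\delta)/(1-\delta))^N$, the value approached by the Newman products. For computations, it would be useful to know how many sample points, chosen according to $r$, can take the place of the whole sphere in Theorem~\ref{thm_main}.

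\end{document}
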